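\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\renewcommand{\P}{\mathbb P}
\newcommand{\U}{\mathcal U_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\bK}{\mathbf K}
\newcommand{\be}{\mathbf e}
\numberwithin{equation}{section}

\begin{document}
\title[Incomplete U-statistics of the degrees]{A Lindeberg--Feller Theorem for incomplete U-statistics of the degrees of the diluting graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study incomplete U-statistics whose observations are the degrees of the random graph that selects the summands, that is, sums of $h_n(d_i,d_j)$ over the edges of $G(n,p)$. The symmetric kernels $h_n$ are arbitrary, $np$ is bounded away from $0$, and $p$ is bounded away from $1$. We prove that the statistic, standardized by its mean and variance, is asymptotically normal if and only if two Lindeberg conditions and one spectral condition hold. The spectral condition is automatic when $p\to0$. Under the Lindeberg conditions alone, the law is approximated by that of an explicit Gaussian polynomial of degree at most two.
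\end{abstract}
\maketitle

\section{Introduction}
The limit theory of U-statistics began with Hoeffding \cite{Hoe}. Incomplete U-statistics, which keep only some of the summands, were proposed by Blom \cite{Blom}, and Janson \cite{J84} found their limit laws under random selection. Error bounds are given in \cite{CK} and \cite{Leung}. Kernels that change with the sample size are treated in \cite{JJ} and, in much greater generality, in \cite{BJ}. L\"owe and Terveer \cite{LT} gave sufficient conditions for a Central Limit Theorem (CLT) for $\sum_{i<j}Z_{ij}h_n(X_{ni},X_{nj})$, where $(X_{ni})$ is a triangular array and $(Z_{ij})$ is an Erd\H os--R\'enyi graph. Throughout this theory the selection is independent of the observations.

The motivation for \cite{LT} was the mean hitting time of random walk on that graph \cite{LT2}. Its spectral expansion contains the trace of the squared transition matrix, which is $2\sum_{i<j}Z_{ij}/(d_id_j)$, where the $d_i$ are the degrees. Here the observations are functions of the selection. This suggests the question that we answer below: \emph{for which kernels does the CLT hold when the observations are the degrees of the diluting graph itself?}

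For particular kernels such sums are known as degree-based topological indices. CLTs have been proved for degree counts \cite{BKR} and for the Zagreb indices \cite{FHS}, and polynomial kernels are accessible to the orthogonal decompositions of \cite{J94}. The closest result known to us is that of Yuan \cite{Yuan}, who uses Taylor expansion to obtain sufficient conditions for smooth kernels, and who also allows inhomogeneous edge probabilities. We stay with $G(n,p)$, but we assume no smoothness or growth condition, and our conditions are necessary as well as sufficient.

We now fix the setting. Let $Z_{ij}=Z_{ji}$, $1\le i<j\le n$, be independent Bernoulli variables with parameter $p=p_n$, let $G$ be the graph that they define, and let $d_i$ be its degrees. Put $q=1-p$ and $\lambda=(n-1)p$. We always assume
\begin{equation}\label{range}
\liminf_{n\to\infty}np>0,\qquad \limsup_{n\to\infty}p<1 .
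\end{equation}
For a symmetric function $h=h_n:\{1,\dots,n-1\}^2\to\mathbb R$ that is not identically zero, let
\[\U=\sum_{i<j}Z_{ij}\,h_n(d_i,d_j).\]
Let $\pi_a$ be the law of $a+\Bin(n-1-a,p)$, and write $\pi=\pi_0$. Let $D\sim\pi$ and $Y,Y'\sim\pi_1$ be independent. Thus $D$ is the degree of a vertex, $(Y,Y')$ are the degrees of two vertices given that they are adjacent, and $\pi_1(x)=x\pi(x)/\lambda$. With $\mu=\E h(Y,Y')$ and $g(x)=\E h(x,Y)$ define
\begin{align*}
f(x)&=x\,(g(x)-\mu)+\tfrac12(x-\lambda)\mu, & k(x,y)&=h(x,y)-g(x)-g(y)+\mu,\\
H(x,y)&=\E[k(x,Y)k(y,Y)], & V(x)&=f(x)^2+xH(x,x),
\end{align*}
where $f(0)=-\lambda\mu/2$, and $k=0$ if an argument is $0$. We abbreviate $H(x)=H(x,x)$. Inside expectations, $f$ and $V$ without arguments are evaluated at $D$, and $k$ at $(Y,Y')$. Finally put
\[\theta_n^2=n\,\E V=n\,\E f^2+n\lambda\,\E k^2 .\]
The following lemma is proved in the appendix.

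\begin{lem}\label{lem:dec}
We have $\theta_n>0$ and
\begin{equation}\label{dec}
\U-\E\U=\sum_i f(d_i)+\sum_{i<j}Z_{ij}\,k(d_i,d_j).
\end{equation}
Moreover, $(\frac12-o(1))\theta_n^2\le\V\U\le(2+o(1))\theta_n^2$, uniformly in the kernel.
\end{lem}

Let $e(x)$ and $e_1(x)$ be the increasing affine functions for which $e(D)$ and $e_1(Y)$ have mean $0$ and variance $1$. Define two vectors and a matrix, indexed by $0,\dots,n-1$, by
\[\be(x)=\sqrt{\pi(x)}\,e(x),\quad \mathbf f(x)=\sqrt{n\pi(x)}\,f(x),\quad \bK(x,y)=np\sqrt{\pi_1(x)\pi_1(y)}\,k(x,y).\]
Let $\eta$ be a centered Gaussian vector with covariance matrix $\mathbf C=\mathbf I+\be\be^{\mathsf T}$, let $\zeta$ be an independent standard normal variable, and put
\[\Gamma_n=\langle\mathbf f,\eta\rangle+\tfrac12\bigl(\langle\eta,\bK\eta\rangle-\E\langle\eta,\bK\eta\rangle\bigr)+\bigl(\tfrac12n^2pq\,\E k^2\bigr)^{1/2}\zeta .\]
Our main results are the following.

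\begin{theorem}\label{theo1}
Assume \eqref{range} and that, for all $\eps>0$,
\begin{align}
n\,\theta_n^{-2}\,\E\bigl[V\1_{\{V>\eps\theta_n^2\}}\bigr]&\longrightarrow0,\tag{D1}\label{D1}\\
n\lambda\,\theta_n^{-2}\,\E\bigl[k^2\1_{\{|k|>\eps\theta_n\}}\bigr]&\longrightarrow0.\tag{D2}\label{D2}
\end{align}
Then $\V\U/\V\Gamma_n\to1$, and the L\'evy distance between the laws of $(\U-\E\U)/\theta_n$ and $\Gamma_n/\theta_n$ tends to $0$.
\end{theorem}

\begin{theorem}\label{theo2}
Assume \eqref{range}. Then $(\U-\E\U)/\sqrt{\V\U}$ has a standard normal limit if and only if \eqref{D1} and \eqref{D2} hold for all $\eps>0$ and
\begin{equation}
(np)^4\,\theta_n^{-4}\,\E\bigl[H(Y,Y')^2\bigr]\longrightarrow0.\tag{D3}\label{D3}
\end{equation}
If $p\to0$, then \eqref{D3} holds for every sequence of kernels.
\end{theorem}

The three conditions involve only independent binomial variables. Condition \eqref{D1} corresponds to (C1) and (C3) of \cite{LT}, and \eqref{D2} to (C2). Condition \eqref{D3} corresponds to (C4$'$), but carries an additional factor $p^2$.

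\begin{rem}\label{rem:ex}
Non-normal limits occur for simple kernels. Fix $p\in(0,1)$, and let $\zeta_1,\zeta_2$ be independent standard normal variables. If $\U$ counts the edges that join a vertex of even degree to a vertex of odd degree, then
\[n^{-1}(\U-\E\U)\xrightarrow{d}\tfrac12\sqrt{pq}\,\zeta_1-\tfrac p4(\zeta_2^2-1).\]
For $h(x,y)=e_1(x)e_1(y)$ the limit is $\sqrt{pq/2}\,\zeta_1+p(\zeta_2^2-1)$. With independent observations the last coefficient would be $p/2$, so the dependence is visible in the limit. Both examples are checked in Section 5.
\end{rem}

Section 2 proves Theorem \ref{theo1} by computing moments from an exact formula for the joint law of a few degrees. The term $\be\be^{\mathsf T}$ in $\mathbf C$ is what the degree sequence models of McKay and Wormald \cite{MW} suggest, although we do not use those models. Section 3 puts \eqref{D3} in spectral form. Section 4 proves the necessity in Theorem \ref{theo2} by planting rare degrees in the graph. Section 5 gives simpler sufficient conditions and applies them to fixed homogeneous kernels. The technical lemmas are proved in the appendix.

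\section{Proof of Theorem \ref{theo1}}
All estimates are for large $n$. The letter $C$ denotes constants that depend neither on $n$ nor on the parameters $s$ and $m$ introduced later. The letter $\ell$ denotes quantities of the form $K(\log n)^K$ and may change from line to line. Here $K$, like the terms $O(\cdot)$ and $o(\cdot)$, may depend on all parameters that stay fixed as $n\to\infty$. We write $(x)_a$ for the falling factorial.

For independent Bernoulli$(p)$ variables $Z_1,\dots,Z_N$ put $\chi_i=(Z_i-p)/\sqrt{pq}$ and
\[\kappa_{N,b}(y)=\E[\chi_1\cdots\chi_b\mid Z_1+\dots+Z_N=y].\]
By symmetry, $\kappa_{N,b}(\sum Z_i)$ is the average of the $\binom Nb$ products of $b$ distinct $\chi_i$. These products are orthonormal, so
\begin{equation}\label{kappa}
\kappa_{N,0}=1,\qquad \kappa_{N,1}(y)=\frac{y-Np}{N\sqrt{pq}},\qquad \E\,\kappa_{N,b}\Bigl(\sum Z_i\Bigr)^2=\binom Nb^{-1}.
\end{equation}

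\begin{lem}\label{lem:joint}
Condition on the values of $Z_{ij}$ for some pairs, and call the other pairs free. Suppose that vertex $u$ lies in $N_u$ free pairs and in $a_u$ pairs conditioned to be edges, and let $\nu_u$ be the law of $a_u+\Bin(N_u,p)$. For any vertex set $I$, the conditional probability that $d_u=x_u$ for all $u\in I$ is
\[\sum_L\prod_{u\in I}\kappa_{N_u,b_u}(x_u-a_u)\,\nu_u(x_u),\]
where $L$ runs over the graphs on $I$ whose edges are free pairs, and $b_u$ is the degree of $u$ in $L$.
\end{lem}
\begin{proof}
Expand $\1_{\{d_u=x_u\}}$ in products of the variables $\chi_{uv}$ of the free pairs at $u$. A product of $b$ of them has coefficient $\kappa_{N_u,b}(x_u-a_u)\nu_u(x_u)$. Multiply these expansions and take expectations. Since $\chi_{uv}$ occurs only in the expansions for $u$ and $v$, it has to be chosen in both or in neither.
\end{proof}

Let $T=\{x\in\{0,\dots,n-1\}:|x-\lambda|\le\sqrt\lambda\log^2n\}$. By Bernstein's inequality, $\P(D\notin T)$ and $\P(Y\notin T)$ decay faster than every power of $n$. Put $\rho(x)=x/\lambda$, $\rho_*=\max_T\rho$ and $p_*=p\rho_*^2$. Then
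\begin{equation}\label{rho}
\pi_a(x)=\frac{(x)_a\,\pi(x)}{(n-1)_a\,p^a}\le\rho(x)^a\pi(x),\qquad \rho_*\le\ell,\qquad p_*\le2p+\ell/n\le3 .
\end{equation}
The proofs of the next four lemmas are in the appendix.

\begin{lem}\label{lem:est}
Let $n-N$ be bounded, let $0\le a\le n-1-N$, let $\nu$ be the law of $a+\Bin(N,p)$, and fix $b\ge1$. Uniformly for $x\in T$ we have $|\nu(x)/\pi(x)-1|\le\ell/\sqrt\lambda$ and, if $\nu(x)>0$, $|\kappa_{N,b}(x-a)|\le\ell n^{-b/2}$. Also $\pi\le\ell\pi_1$ on $T\setminus\{0\}$.
\end{lem}

A \emph{pair} $\phi=(f,k)$ consists of any function $f$ on $\{0,\dots,n-1\}$ and any symmetric function $k$ of two such arguments with $k(0,\cdot)=0$. We define $H_\phi$, $V_\phi$ and $\Gamma_\phi$ as in Section 1 and put $\|\phi\|^2=n\E V_\phi$. The pair is \emph{canonical} if $\E f=0$ and $\E k(x,Y)=0$ for all $x$. Let $W_\phi$ be the right side of \eqref{dec}, and let
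\[\xi_\phi=f(d_1)+\sum_{j\ge2}Z_{1j}k(d_1,d_j)\]
be the sum of its terms that involve vertex $1$. With $\gamma(x)=\E[k(x,Y)e_1(Y)]$ define the quadratic form
\begin{align*}
Q(\phi)={}&n\E f^2+\tfrac12n\lambda\E k^2+n\bigl(\E[f(D)e(D)]\bigr)^2\\
&+n\lambda\,\E\Bigl[\frac{Y-1}{n-2}\gamma(Y)^2\Bigr]+\tfrac12n\lambda p\bigl(\E[\gamma(Y)e_1(Y)]\bigr)^2 .
\end{align*}
By Cauchy--Schwarz, $\frac12\|\phi\|^2\le Q(\phi)\le2\|\phi\|^2$ for every pair.

\begin{lem}\label{lem:var}
Uniformly over canonical pairs, $\E W_\phi=0$ and $\E W_\phi^2=Q(\phi)+O(n^{-1/2})\|\phi\|^2$. Moreover, $V_\phi(x)\le\E[\xi_\phi^2\mid d_1=x]\le2V_\phi(x)$ for all $x$.
\end{lem}

To truncate a pair at level $s$, put $A=\{x\in T:V_\phi(x)\le s^2\}$ and
\[\phi^\circ=(f^\circ,k^\circ)=\bigl(f\1_A,\ k\1_{A\times A}\1_{\{|k|\le s^2\}}\bigr).\]

\begin{lem}\label{lem:trunc}
Let $\phi$ be canonical with $\|\phi\|=1$, and let $s=s_n\ge1/\log n$ be bounded. There is a canonical pair $\phi_s=(f_s,k_s)$, supported on $A$ and $A\times A$, with the following properties.
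\begin{enumerate}
\item[(a)] $\|\phi_s\|\le1$, $|k_s|\le4s^2$ and $V_{\phi_s}\le CV_\phi\1_A+\ell/n$.
\item[(b)] $\|\phi-\phi_s\|^2\le Cn\E[V_\phi\1_{\{V_\phi>s^2\}}]+Cn\lambda\E[k^2\1_{\{|k|>s^2\}}]+o(1)$.
\item[(c)] If $s\ge1$ is fixed, both $\|\phi^\circ-\phi_s\|$ and $\P(|W_\phi-W_{\phi_s}|>s^{-1/2})$ are at most $C/s+o(1)$.
\end{enumerate}
\end{lem}

The norms in the next lemma are familiar from moment inequalities for U-statistics \cite{GLZ}.

\begin{lem}\label{lem:int}
Let $\psi_1,\dots,\psi_r\ge0$ be functions of one or two of the variables $(x_u)_{u\in I}$, each of which is integrated against a measure $\omega$ on a finite set. Suppose that every variable occurs in at least two functions, that $\|\psi_j\|_2\le M$ and $\psi_j\le\beta\le M$, and that each function of two variables has $L^2$-norm at most $\beta$ when either variable is fixed. Then $\int\prod\psi_j\le\prod\|\psi_j\|_2$ if every variable occurs exactly twice, and $\int\prod\psi_j\le C(r,M)\beta$ otherwise.
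\end{lem}

\begin{prop}\label{prop:mom}
Let $\phi=\phi_n$ be canonical and supported on $T$ and $T\times T$. Suppose that $\|\phi\|\le1$, $V_\phi\le\beta^2$ and $|k|\le\beta$, where $\beta=\beta_n\ge1/\log n$ is bounded. Then $n\E\xi_\phi^4=O(1)$. If $\beta\to0$, then $\E W_\phi^r-\E\Gamma_\phi^r\to0$ for every $r\in\mathbb N$.
\end{prop}
\begin{proof}
Write $W_\phi=\sum_if(d_i)+\frac12\sum_{i\ne j}Z_{ij}k(d_i,d_j)$ and expand $W_\phi^r$. Each of the $r$ factors is an $f$-factor with one index or a $k$-factor with two. We call these indices legs. Record which legs coincide by a partition $I$ of the legs, in which the two legs of a $k$-factor lie in different classes. The $k$-factors define a multigraph on $I$. Let $F$ be the underlying simple graph, with $|F|$ edges and degrees $a_u$. A \emph{diagram} consists of the types of the factors, the partition $I$, and a graph $L$ on $I$, with degrees $b_u$, that shares no edge with $F$.

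Condition on the edges of $F$ being present and apply Lemma \ref{lem:joint}. This shows that $\E W_\phi^r$ is the sum over all diagrams, with weight $\frac12$ for each $k$-factor, of
\begin{equation}\label{val}
(n)_{|I|}\,p^{|F|}\sum_{x\in T^I}\ \prod f(x_u)\prod k(x_u,x_v)\prod_{u\in I}\kappa_{n-1-a_u,b_u}(x_u-a_u)\,\pi_{a_u}(x_u).
\end{equation}
The first two products run over the $f$-factors and the $k$-factors. If some class has one leg and $b_u=0$, then \eqref{val} vanishes because $\phi$ is canonical. We discard these diagrams.

To bound the others, let $\omega$ be the restriction of $n\pi$ to $T$, and put $\psi(x,y)=(p\rho(x)\rho(y))^{1/2}|k(x,y)|$. With respect to $\omega$,
\[\|\psi\|_2^2=n^2p\,\E k^2\le2,\qquad \|\psi(x,\cdot)\|_2^2\le2xH_\phi(x)\le2\beta^2,\qquad\psi\le\sqrt{p_*}\,\beta .\]
Use \eqref{rho} and distribute the powers of $\rho$ among the edges of $F$. An edge of multiplicity $j\ge2$ then contributes at most $\beta^{j-2}\psi\cdot\psi$, and a simple edge at most $\sqrt{p_*}\,\psi$. We also have $\|f\|_2\le1$ and $|f|\le\beta$. A factor $\kappa$ with $b_u\ge1$ is bounded by $\ell/\sqrt n\le\beta$. For $b_u=1$ it is $O((1+|e(x)|)/\sqrt n)$, so its $L^2(\omega)$-norm is $O(1)$. For $b_u\ge2$ this norm is $o(1)$ by Lemma \ref{lem:est}.

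Every variable occurs in at least two of these functions, so \eqref{val} is $O(1)$ by Lemma \ref{lem:int}. Now $n\E\xi_\phi^4$ is the expected sum, over all vertices, of the products of four terms that involve that vertex. It is therefore a fixed linear combination of the quantities \eqref{val} with $r=4$, and the first claim follows.

Let $\beta\to0$. The same bounds show that \eqref{val} tends to $0$ unless every class has either two legs and $b_u=0$, or one leg and $b_u=1$. Such a diagram is a pairing of the legs, with no pair inside one factor, in which each pair is either identified or linked by an edge of $L$.

We compare this with Wick's formula for the $r$-th moment of the sum of the first two terms of $\Gamma_\phi$. It runs over the same pairings with the same weights, and each pair contributes $\mathbf C(x,y)=\1_{\{x=y\}}+\be(x)\be(y)$. The two summands correspond to identified and to linked pairs. On both sides the value of a diagram factorizes over the components of $F$, up to the factor $(n)_{|I|}/n^{|I|}\to1$, and all factors are bounded. Passing to a subsequence, assume that $p\to p_0$. There are three kinds of components.

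An isolated class contributes $n\E f^2=|\mathbf f|^2$ if it has two legs, and $(1+o(1))\langle\mathbf f,\be\rangle$ if it has one. This agrees with the Gaussian side.

Next consider a path or cycle of simple edges. If $p_0=0$, its value is $O(\sqrt{p_*})=o(1)$. The Gaussian value is also $o(1)$, because $\|\bK\|_{HS}^2\le2p$. If $p_0>0$, then uniformly on $T$ we have $\pi_a=(1+o(1))\pi$ and
\[\sqrt n\,\kappa_{n-1-a,1}(x-a)=e(x)+o(1)(1+|e(x)|).\]
By the first bound in Lemma \ref{lem:int}, the two values differ by $o(1)$.

Finally, a double edge contributes $n^2p\E k^2=\|\bK\|_{HS}^2+n^2pq\E k^2$, and the first summand is the Gaussian value. Two given $k$-factors form a double edge in two ways and carry the weight $\frac14$. The excess is thus $\frac12n^2pq\E k^2$ for each such pair of factors. This is exactly what Wick's formula assigns to two copies of the third term of $\Gamma_\phi$. The second claim follows.
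\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
Scale $h$ so that $\theta_n=1$, and let $\phi=(f,k)$, which is canonical. By \eqref{D1}, \eqref{D2} and Lemma \ref{lem:trunc}(b), we have $\|\phi-\phi_s\|\to0$ if $s=s_n\to0$ slowly enough. Then $W_\phi-W_{\phi_s}\to0$ in $L^2$ by Lemma \ref{lem:var}, and $\Gamma_\phi-\Gamma_{\phi_s}\to0$ in $L^2$ by the definition of $\Gamma$. Proposition \ref{prop:mom} applies to $\phi_s$ with $\beta=Cs$.

A Gaussian polynomial $\Gamma$ of degree at most two satisfies $\|\Gamma\|_r\le(r-1)\|\Gamma\|_2$ for $r\ge2$, see \cite[Chapter 5]{J97}. Hence every subsequence has a further subsequence along which $\Gamma_{\phi_s}$ converges, with all moments, to a law determined by its moments. Along it $W_{\phi_s}$ has the same limit. This proves the statement on the L\'evy distance, and the case $r=2$ gives the statement on the variances.
\end{proof}

\section{An equivalent form of \eqref{D3}}
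\begin{prop}\label{prop:spec}
Condition \eqref{D3} is equivalent to $\|\bK\|_{op}/\theta_n\to0$, and it holds if $p\to0$. Under \eqref{D1} and \eqref{D2}, it is also equivalent to the CLT for $(\U-\E\U)/\sqrt{\V\U}$.
\end{prop}
\begin{proof}
Let $\theta_n=1$. The quantity in \eqref{D3} is $\operatorname{tr}\bK^4$, and
\[\|\bK\|_{op}^4\le\operatorname{tr}\bK^4\le\|\bK\|_{op}^2\|\bK\|_{HS}^2,\qquad\|\bK\|_{HS}^2=n^2p^2\E k^2\le2p.\]
This gives the first two claims. By diagonalization, $\Gamma_n=\sum_j\bigl(a_j\zeta_j+b_j(\zeta_j^2-1)\bigr)$ with independent standard normal $\zeta_j$, where the nonzero $b_j$ are the nonzero eigenvalues of $\frac12\mathbf C^{1/2}\bK\mathbf C^{1/2}$. Since $\mathbf I\le\mathbf C\le2\mathbf I$, we have $\frac12\|\bK\|_{op}\le\max|b_j|\le\|\bK\|_{op}$. For $r\ge3$ the $r$-th cumulant of $\Gamma_n$ is
\[\sum_j\bigl(2^{r-1}(r-1)!\,b_j^r+2^{r-3}r!\,a_j^2b_j^{r-2}\bigr).\]
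If $\max|b_j|\to0$, all these cumulants tend to $0$. Conversely, if $\Gamma_n/\sqrt{\V\Gamma_n}$ is asymptotically normal, its moments converge, so the fourth cumulant tends to $0$. That cumulant is at least $48\max b_j^4$. Theorem \ref{theo1} transfers both implications to $\U$.
\end{proof}

\section{Proof of Theorem \ref{theo2}}
In view of Proposition \ref{prop:spec}, it remains to prove

\begin{prop}\label{prop:nec}
If $(\U-\E\U)/\sqrt{\V\U}$ has a standard normal limit, then \eqref{D1} and \eqref{D2} hold.
\end{prop}

The idea is the classical one that Poisson tails are heavier than Gaussian tails. Suppose that some rare configuration has an expected number of occurrences of order one. It then occurs $m$ times with probability $e^{-O(m\log m)}$. If the limit is normal, these $m$ occurrences together can move the statistic only by $O(\sqrt{m\log m})$, so a single one has a negligible effect.

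Throughout this section we assume the hypothesis of Proposition \ref{prop:nec}. We scale so that $\theta_n=1$ and put $\phi=(f,k)$. Passing to subsequences, we may assume that $p\to p_0\in[0,1)$, that $\E W_\phi^2\to\sigma^2\in[\frac12,2]$, and hence that $W_\phi\to N(0,\sigma^2)$ in distribution. We need two lemmas.

\begin{lem}\label{lem:ui}
We have $\lim_{s\to\infty}\limsup_n\|\phi-\phi_s\|=0$ and
\begin{equation}\label{ui}
\lim_{M\to\infty}\limsup_n\Bigl(n\E[V\1_{\{V>M\}}]+n\lambda\E[k^2\1_{\{|k|>M\}}]+n\E[\xi_\phi^2\1_{\{|\xi_\phi|>M\}}]\Bigr)=0 .
\end{equation}
\end{lem}
\begin{proof}
Put $\phi'=\phi-\phi_s$, and let $Q(\cdot,\cdot)$ be the bilinear form of $Q$. Polarization in Lemma \ref{lem:var} gives
\begin{equation}\label{pol}
\E W_{\phi'}^2=\E[W_\phi W_{\phi'}]-Q(\phi_s,\phi')+o(1).
\end{equation}
The variables $W_\phi^2$ are uniformly integrable, since they converge in distribution together with their means. The variables $W_{\phi'}$ are bounded in $L^2$ and, by Lemma \ref{lem:trunc}(c), small in probability. So $\E[W_\phi W_{\phi'}]\to0$ as $n\to\infty$ and then $s\to\infty$.

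By Lemma \ref{lem:trunc}(c) again, $Q(\phi_s,\phi')$ differs from $Q(\phi^\circ,\phi-\phi^\circ)$ by at most $C/s+o(1)$. In the latter expression the first two of the five terms vanish, because the supports are disjoint. The fourth moments of $e(D)$ and $e_1(Y)$ are bounded. By H\"older's inequality, the third and fifth terms are therefore bounded in absolute value by $C\P(f^\circ\ne f)^{1/4}$ and $C\P(k^\circ\ne k)^{1/4}$. Both tend to $0$ by Markov's inequality. For the fourth term, let $\gamma^\circ$ be defined from $k^\circ$. It vanishes outside $A\setminus\{0\}$, and for $x\in A\setminus\{0\}$ we have $|\gamma^\circ(x)|\le H(x)^{1/2}\le s$ and
\[|\gamma(x)-\gamma^\circ(x)|\le CH(x)^{1/2}\bigl(\P(Y\notin A)+H(x)/s^4\bigr)^{1/4}.\]
Since $n\lambda\E H(Y)\le1$, the fourth term is at most $Cs^{-1/2}+o(1)$ in absolute value. Now \eqref{pol} and $\|\phi'\|^2\le2\E W_{\phi'}^2+o(1)$ give the first claim.

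If $|a|\le|b|+|c|$, then $a^2\1_{\{|a|>M\}}\le4b^2\1_{\{|b|>M/2\}}+4c^2$. Apply this to $V^{1/2}\le V_{\phi_s}^{1/2}+V_{\phi'}^{1/2}$, to $k=k_s+(k-k_s)$, and to $\xi_\phi=\xi_{\phi_s}+\xi_{\phi'}$. For fixed $s$ the functions $V_{\phi_s}$ and $k_s$ are bounded, and $n\E\xi_{\phi_s}^4=O(1)$ by Proposition \ref{prop:mom}. By Lemma \ref{lem:var}, the remainders contribute at most $C\|\phi'\|^2$. This proves \eqref{ui}.
\end{proof}

We treat rare vertices ($t=1$) and rare edges ($t=2$) together. Let $J=J_n\subset T^t$. Call an ordered $t$-tuple of distinct vertices \emph{marked} if its degree vector lies in $J$ and, for $t=2$, its vertices are adjacent. A given tuple is marked with probability $w=p^{t-1}\pi_{t-1}^{\otimes t}(J)$. Let $\P_J$ be the law of $G$ given that $(1,\dots,t)$ is marked. Let $\Xi_s$ be the sum of the terms of $W_{\phi_s}$ that involve at least one of the vertices $1,\dots,t$.

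\begin{lem}\label{lem:plant}
Suppose that $n^tw\to\tau\in(0,\infty)$. If $t=2$, suppose also that $J$ is symmetric and that $x\,\P((x,Y)\in J)\le1$ for all $x$. Then
\[\lim_{s\to\infty}\limsup_n\E_J\bigl[|\Xi_s|\wedge1\bigr]=0 .\]
\end{lem}
\begin{proof}
We force degrees by adding or deleting random edges, as in the size-bias couplings of \cite{GR}. Fix $m$ and $s\ge1$, and write $W=W_{\phi_s}$. Divide the set $R=\{1,\dots,tm\}$ of \emph{roots} into $m$ consecutive blocks of size $t$. Generate $G$ from the following independent ingredients: the graph on $R$, the graph on $R^c$, and, for each root $i$, a uniform ordering of $R^c$ and a number $B_i\sim\Bin(n-tm,p)$. Root $i$ is joined to the first $B_i$ vertices in its ordering.

Let $X_1,\dots,X_m$ be independent of each other and of these ingredients, with law $\pi_{t-1}^{\otimes t}(\cdot\mid J)$. To \emph{plant} block $b$, insert the edge inside it if $t=2$, and replace the $B_i$ of its roots by the numbers $B_i'$ that make its degree vector equal to $X_b$. The degrees of the other roots do not change.

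Call a graph \emph{admissible} if $p_0>0$, or if $p_0=0$ and it has no edge between different blocks. Then $G$ is admissible with probability $1-o(1)$. In that case $0\le B_i'\le n-tm$, because $x/n\to p_0$ uniformly on $T$. Otherwise we set $B_i'=B_i$. For $S\subset\{1,\dots,m\}$, let $G_S$ be the result of planting the blocks in $S$.

\emph{Step 1: all $W(G_S)$ are of order at most $\sqrt{m\log m}$.}
Let $\mathfrak g$ be an admissible graph in which the blocks in $S$ are marked. By construction,
\[\frac{\P(G_S=\mathfrak g)}{\P(G=\mathfrak g)}=w^{-|S|}\prod_i\frac{\pi_{t-1}(d_i(\mathfrak g))}{\nu_i(d_i(\mathfrak g))},\]
where $i$ runs over the planted roots and $\nu_i$ is the law of $d_i$ given that $G$ agrees with $\mathfrak g$ on $R$. Each quotient in the product tends to $1$ uniformly. For $p_0>0$ this follows from Lemma \ref{lem:est}. For $p_0=0$ it follows from $\nu_i(x)/\pi_{t-1}(x)=(n-1-x)_j/((n-t)_jq^j)$, where $j=tm-t$. In particular,
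\begin{equation}\label{tv}
\text{the law of $G_{\{1\}}$ is within $o(1)$ of $\P_J$ in total variation.}
\end{equation}
Let $N_J$ be the number of marked tuples in $G$. For every event $\mathcal E$ that is invariant under relabelling, symmetry gives
\begin{equation}\label{palm}
\P(G_S\in\mathcal E)\le(1+o(1))\,\tau^{-|S|}\,\E\bigl[N_J^{|S|}\1_{\mathcal E}\bigr]+o(1).
\end{equation}

We claim that $\limsup_n\E N_J^r\le(2r)^{2r}\max(3,\tau)^r$ for $r\ge1$. There are at most $(2r)^{2r}$ coincidence patterns for $r$ tuples. A pattern defines a vertex set $I$ and a simple graph $F$ on it, without edges if $t=1$. By Lemmas \ref{lem:joint} and \ref{lem:est} and by \eqref{rho}, uniformly for $x\in T^I$,
\[\P(F\subset G,\ d_u=x_u\text{ for }u\in I)\le(1+o(1))\prod_{uv\in F}p\rho(x_u)\rho(x_v)\prod_{u\in I}\pi(x_u).\]
For $t=1$ the pattern thus contributes at most $\tau^{|I|}+o(1)$. For $t=2$ choose a spanning forest of $F$, bound the factor of each other edge by $p_*\le3$, and sum over the leaves one at a time. A leaf costs at most $np\rho(x)\P((x,Y)\in J)\le2$, and the last edge of each tree costs $n^2w$. This proves the claim.

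By Cauchy--Schwarz, the right side of \eqref{palm} is now at most $(Cm)^{2m}\P(\mathcal E)^{1/2}+o(1)$. Put $y_m=5\sqrt{m\log m}$. The normal limit and Lemma \ref{lem:trunc}(c) give $\P(|W|>y_m+1)\le2e^{-y_m^2/4}+C/s+o(1)$. A union bound over the $2^m$ sets $S$ yields, for large $m$ and all $s\ge s_0(m)$,
\begin{equation}\label{max}
\P\Bigl(\max_S|W(G_S)|>y_m+1\Bigr)\le\frac1m+o(1).
\end{equation}

\emph{Step 2: $W(G_S)$ is almost quadratic in $S$.}
Write $W=\Sigma_R+\Sigma_0+\sum_{i\in R}\Sigma_i$. Here $\Sigma_R$ and $\Sigma_0$ collect the terms with all vertices in $R$ and in $R^c$, respectively, and $\Sigma_i=\sum_{j\in R^c}Z_{ij}k_s(d_i,d_j)$. Let $b(i)$ be the block of root $i$. We show that, in probability,
\begin{equation}\label{stab}
\Sigma_0(G_S)-\Sigma_0(G_\emptyset)\to0,\qquad\Sigma_i(G_S)-\Sigma_i(G_{S\cap\{b(i)\}})\to0 .
\end{equation}

Let $\Delta_i\subset R^c$ be the set of neighbours that root $i$ gains or loses when it is planted, and let $\Delta=\bigcup_i\Delta_i$. Degrees in $R^c\setminus\Delta$ do not depend on $S$. We may restrict to the event that $|\Delta_i|=|B_i-B_i'|\le\ell\sqrt\lambda$ for all $i$. It has probability $1-o(1)$ and does not involve the orderings.

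Condition on everything except the graph on $R^c$, and consider a product of two terms of $\Sigma_0(G_S)$. Suppose that it involves $j$ distinct edges, and that $v$ vertices occur in only one of the two terms. Condition on the $j$ edges being present and apply Lemma \ref{lem:joint}. By Lemma \ref{lem:est}, for each $L$ every vertex is integrated over $T$ against a signed measure of the form
\[\iota\pi+O(\ell/\sqrt\lambda)\pi,\qquad\iota\in\{0,1\},\]
and we may equally write $\iota\pi_1$ in place of $\iota\pi$. At a vertex that occurs only once, this main part integrates to zero, because $\phi_s$ is canonical. By Cauchy--Schwarz, the conditional expectation of the product is therefore bounded in absolute value by $\ell p^j\lambda^{-v/2}$ times the product of the $L^2$-norms of the two functions under $\pi$. The squares of these norms are at most $1/n$ for $f_s$ and, by the last part of Lemma \ref{lem:est}, at most $\ell/(n\lambda)$ for $k_s$.

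It follows that the sum of the $f$-terms at vertices of $\Delta$ has conditional second moment at most
\begin{equation}\label{small}
\ell\Bigl(\frac{|\Delta|}n+\frac{|\Delta|^2}{n\lambda}\Bigr)\le\frac\ell{\sqrt n}.
\end{equation}
For the sum of the $k$-terms of $\Sigma_0$ that meet $\Delta$, the equal, adjacent and disjoint pairs of edges contribute at most
\[\frac\ell{n\lambda}\Bigl(|\Delta|np+\frac{|\Delta|n^2p^2}\lambda+\frac{|\Delta|^2n^2p^2}{\lambda^2}\Bigr),\]
which is again bounded by \eqref{small}. These bounds hold for every $S$, and all other terms of $\Sigma_0$ are the same for all $S$. This proves the first part of \eqref{stab}.

For the second part, root $i$ has the same degree $x$ and the same neighbours in both graphs. The terms of $\Sigma_i$ can differ only at those neighbours that lie in $\Delta_{i'}$ for a root $i'$ outside $b(i)$. Let $z\le\ell\sqrt\lambda$ be their number. By the argument above, the sum of these terms has, in either graph, conditional second moment at most
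\[\ell H_{\phi_s}(x)(z+z^2/\lambda)\le\ell H_{\phi_s}(x)\,z .\]
The average of $z$ over the orderings of the roots outside $b(i)$ is at most $\ell x\sqrt\lambda/n$. Since $xH_{\phi_s}(x)=O(1)$, we obtain \eqref{stab}.

Each term of $\Sigma_R(G_S)$ depends on at most two of the indicators $\1_{\{b\in S\}}$. Thus \eqref{stab} provides a random multilinear polynomial $P$ of degree at most two such that $\max_S|W(G_S)-P(\1_S)|\to0$ in probability.

\emph{Step 3: conclusion.}
The linear coefficients $c_b=P(\1_{\{b\}})-P(0)$ satisfy
\[\sum_{b\in S}c_b=4P(\tfrac12\1_S)-P(\1_S)-3P(0).\]
The maximum of $|P|$ on $[0,1]^m$ is attained at a corner. Taking for $S$ the indices of the positive and of the negative coefficients gives $\sum_b|c_b|\le16\max_S|P(\1_S)|$. The variables $\delta_b=W(G_{\{b\}})-W(G_\emptyset)$ are identically distributed, so \eqref{max} implies
\[\E[|\delta_1|\wedge1]\le\frac{16y_m+18}m+o(1).\]
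By \eqref{stab}, $\delta_1-\Xi_s(G_{\{1\}})+\Xi_s(G_\emptyset)\to0$ in probability. Moreover, $\Xi_s(G_\emptyset)\to0$ in $L^2$, because $\E\xi_{\phi_s}^2\le2/n$ and $p\E k_s^2\le p/(n\lambda)$. By \eqref{tv}, the last display therefore also bounds $\E_J[|\Xi_s|\wedge1]$ for $s\ge s_0(m)$. Since $y_m/m\to0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
By \eqref{ui} it suffices to show that $n\P(V>\eps)\to0$ and $n^2p\,\P(|k|>\eps)\to0$ for every $\eps\in(0,1)$. Both sequences are bounded by Markov's inequality.

Suppose that $n\P(V>\eps)\to\tau>0$ along a subsequence. Take $t=1$ and $J=\{x\in T:V(x)>\eps\}$, so that $\Xi_s=\xi_{\phi_s}$. Lemma \ref{lem:var} gives $\E_J\xi_\phi^2\ge\eps$. Since $\P_J\le(2n/\tau)\P$, by \eqref{ui} there is $M\ge1$ with $\E_J[\xi_\phi^2\1_{\{|\xi_\phi|\le M\}}]\ge\eps/2$ for large $n$. Hence $\E_J[|\xi_\phi|\wedge1]\ge\eps/(2M^2)$. On the other hand, $\E_J(\xi_\phi-\Xi_s)^2\le4\|\phi-\phi_s\|^2/\tau$. This contradicts Lemmas \ref{lem:ui} and \ref{lem:plant}, so \eqref{D1} holds.

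Now suppose that $n^2p\,\P(|k|>\eps)\to\tau>0$ along a subsequence. By \eqref{D1} we can choose $\eps_n\to0$ with $n\E[V\1_{\{V>\eps_n\}}]\to0$. Take $t=2$ and
\[J=\{(x,y)\in T^2:|k(x,y)|>\eps,\ V(x)\le\eps_n,\ V(y)\le\eps_n\}.\]
We have
\[n\lambda\,\P(|k|>\eps,\ V(Y)>\eps_n)\le\eps^{-2}n\E[V\1_{\{V>\eps_n\}}]\to0\]
and $x\P((x,Y)\in J)\le\eps_n/\eps^2$. So Lemma \ref{lem:plant} applies. Under $\P_J$,
\[\Xi_s=k_s(d_1,d_2)+\xi_1'+\xi_2',\qquad\xi_i'=f_s(d_i)+\sum_{j\ge3}Z_{ij}k_s(d_i,d_j).\]

Condition on all pairs at vertex $1$, with $Z_{12}=1$ and $d_1=x$, and on $d_2=y$, where $(x,y)\in J$. Let $j,j'\ge3$ be distinct neighbours of $1$. Apply Lemma \ref{lem:joint} with $I=\{2,j\}$ or $I=\{2,j,j'\}$ and divide by $\pi_1(y)$. The conditional mean of $k_s(x,d_j)^2$ is at most $2H_{\phi_s}(x)$. In the conditional mean of $k_s(x,d_j)k_s(x,d_{j'})$ only graphs $L$ with $b_j,b_{j'}\ge1$ contribute, so it is $O(H_{\phi_s}(x)/n)$ by \eqref{kappa} and Lemma \ref{lem:est}. The conditional second moment of $\xi_1'$ is therefore at most $CV_{\phi_s}(x)\le C\eps_n+\ell/n$. Thus $\xi_1'\to0$ in $L^2(\P_J)$, and likewise $\xi_2'\to0$.

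Finally, $|k(d_1,d_2)|>\eps$ under $\P_J$, while $\E_J[(k-k_s)(d_1,d_2)^2]\le2\|\phi-\phi_s\|^2/\tau$. This again contradicts Lemmas \ref{lem:ui} and \ref{lem:plant}, so \eqref{D2} holds.
\end{proof}

\section{Simpler conditions for the Central Limit Theorem}
\begin{prop}\label{prop:lyap}
Conditions \eqref{D1} and \eqref{D2} follow from
\begin{equation}\label{lyap}
n\E f^4+n\lambda\,\E[Yk^4]=o(\theta_n^4),
\end{equation}
and \eqref{D3} follows from $n^2p^2\E k^2=o(\theta_n^2)$.
\end{prop}
\begin{proof}
By Jensen's inequality, $\E V^2\le2\E f^4+2\lambda\E[Yk^4]$. Also $\E k^4\le\E[Yk^4]$. Markov's inequality gives the first claim, and $\operatorname{tr}\bK^4\le\|\bK\|_{HS}^4$ gives the second.
\end{proof}

The next corollary covers the general Randi\'c kernels $(xy)^a$, including the hitting time kernel $1/(xy)$. It also covers the harmonic, sum-connectivity, geometric-arithmetic and Sombor indices, and Albertson's irregularity.

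\begin{cor}
Assume \eqref{range}. Let $h$ be a fixed symmetric function on $(0,\infty)^2$ that is homogeneous of some degree $\alpha$ and grows at most polynomially on the positive integers. Suppose that $h$ is real analytic and not a multiple of $1/x+1/y$, or that $h=|x-y|^\alpha$ with $\alpha>0$. Then $(\U-\E\U)/\sqrt{\V\U}$ has a standard normal limit.
\end{cor}

The exception is needed: for $h=1/x+1/y$, the statistic counts the non-isolated vertices, and so it equals $n$ with high probability once $np-\log n\to\infty$.

\begin{proof}
We may assume that $\lambda$ converges in $(0,\infty]$ and that $q\to q_0>0$. If the limit of $\lambda$ is finite, then $D$ and $Y-1$ converge to a Poisson law with all moments. Hence $\theta_n^2/n$ converges, and the limit is positive by the argument for $\theta_n>0$ in Lemma \ref{lem:dec}. The left side of \eqref{lyap} is $O(n)$ and $p\to0$, so Theorem \ref{theo2} applies.

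Let $\lambda\to\infty$. Then $(D-\lambda)/\sqrt\lambda$ and $(Y-\lambda)/\sqrt\lambda$ converge with all moments to $X\sim N(0,q_0)$. Write $x=\lambda+a\sqrt\lambda$ and $y=\lambda+b\sqrt\lambda$.

If $h(1,1)=0$, then $h(1+z,1)\sim c|z|^j$ as $z\to0$ for some $c\ne0$ and $j>0$. (In the analytic case, symmetry and homogeneity make $j$ even.) So $\lambda^{j/2-\alpha}h(x,y)\to c|a-b|^j$, locally uniformly. At integer points the left side is bounded by a fixed polynomial in $|a|+|b|$: use homogeneity if $|a|,|b|\le\sqrt\lambda/2$, and the growth condition otherwise. Therefore $\lambda^{j/2-\alpha}k(Y,Y')$ has bounded moments, and $\lambda^{j/2-\alpha-1}f(D)$ converges with all moments to $c(u(X)-\E u(X))$, where $u(a)=\E|a-X|^j$. This limit is not constant.

If $h(1,1)=c\ne0$ and $\alpha\ne-1$, Euler's identity gives $\lambda^{1/2-\alpha}(h(x,y)-c\lambda^\alpha)\to c\alpha(a+b)/2$, with a polynomial bound as before. The same conclusions hold with $j=1$ and the limit $c(1+\alpha)X/2$.

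In both cases $\theta_n^2$ is of order $n\lambda^{2\alpha+2-j}$, and both conditions of Proposition \ref{prop:lyap} hold. If finally $h(1,1)=c\ne0$ and $\alpha=-1$, the first case applies to $h-\frac c2(1/x+1/y)$. The statistic of the subtracted kernel has variance $O(ne^{-\lambda})$ by Lemma \ref{lem:var}, which is negligible.
\end{proof}

We close by checking Remark \ref{rem:ex}. In both examples $\theta_n$ is of order $n$ and the left side of \eqref{lyap} is $O(n^3)$, so Theorem \ref{theo1} applies. For $h=(1-(-1)^{x+y})/2$ we have, up to exponentially small errors, $f(x)=(x-\lambda)/4$ and $k(x,y)=-(-1)^{x+y}/2$ for $x,y\ge1$. Here $\bK=-\frac{np}2\mathbf v\mathbf v^{\mathsf T}$ with $|\mathbf v|\to1$. Also $\langle\mathbf v,\be\rangle\to0$, because $\sqrt{\rho(D)}\to1$ in $L^2$ and $\E[(-1)^De(D)]\to0$. The three terms of $\Gamma_n/n$ are thus asymptotically independent, and the first and third each have variance $pq/8+o(1)$. For $h=e_1\otimes e_1$ we have $f=0$, $k=h$ and $\bK=np\,\mathbf v\mathbf v^{\mathsf T}$ with $|\mathbf v-\be|\to0$. The stated limit follows because $\langle\be,\eta\rangle$ has variance $2$.

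\appendix
\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
We have $h(x,y)=k(x,y)+(g(x)-\mu/2)+(g(y)-\mu/2)$ and $x(g(x)-\mu/2)=f(x)+\lambda\mu/2$. Summing over the edges gives $\U=n\lambda\mu/2+W_{(f,k)}$. The pair $(f,k)$ is canonical, since $\E f=\lambda\E[g(Y)-\mu]=0$. So \eqref{dec} and the variance bounds follow from Lemma \ref{lem:var}. If $\theta_n=0$, then $f$ and $k$ vanish identically. From $f(0)=0$ we get $\mu=0$, then $g=0$, and finally $h=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
With $a'=n-1-N-a$,
\[\frac{\nu(x)}{\pi(x)}=\frac{(x)_a\,(n-1-x)_{a'}}{(n-1)_{a+a'}\,p^aq^{a'}} .\]
On $T$ this is a product of boundedly many factors $1+O(\ell/\sqrt\lambda)$. Since $\lambda$ is bounded below, the first claim follows.

Given $\sum Z_i=y=x-a$, the power sums $S_j=\sum\chi_i^j$ satisfy $|S_1|\le\ell\sqrt n$, $S_2=yq/p+(N-y)p/q\le\ell n$, and $|S_j|\le S_2^{j/2}$ for $j\ge2$. By Newton's identities, the $b$-th elementary symmetric polynomial in the $\chi_i$ is at most $\ell n^{b/2}$ in absolute value. Dividing by $\binom Nb$ gives the second claim.

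Finally, on $T\setminus\{0\}$ the ratio $\pi(x)/\pi_1(x)=\lambda/x$ is at most $2$ if $\lambda\ge4\log^4n$, and at most $4\log^4n$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Every term of $W_\phi$ has mean zero. For a product of two terms we condition on its edges being present and use Lemma \ref{lem:joint} and \eqref{kappa}. A graph $L$ contributes only if it covers every vertex that occurs in just one term.

The products of two $f$-terms give $n\E f^2+n(\E[f(D)e(D)])^2$. An $f$-term and a $k$-term with a common vertex give $0$. If they have no common vertex, $L$ must join the vertex of the $f$-term to both others. All such products together give $O(np)(\E f^2\,\E k^2)^{1/2}=O(n^{-1/2})\|\phi\|^2$.

The squares of the $k$-terms give $\frac12n\lambda\E k^2$. For two adjacent edges, $L$ is the third side of their triangle, and these products give
\[n(n-1)p^2\sum_x\gamma(x)^2\pi_2(x)=n\lambda\,\E\Bigl[\frac{Y-1}{n-2}\gamma(Y)^2\Bigr].\]
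There are $(n)_4/4$ ordered pairs of disjoint edges. For each, the two perfect matchings $L$ contribute $2p^2(n-2)^{-2}(\E[\gamma(Y)e_1(Y)])^2$ in total. Any other contributing $L$ has at least three edges and gives $O(p^2n^{-3}\E k^2)$. Adding up proves the formula for $\E W_\phi^2$.

For the last claim, condition on all pairs at vertex $1$. Lemma \ref{lem:joint} gives
\[\E[\xi_\phi^2\mid d_1=x]=V_\phi(x)+\frac{x(x-1)}{n-2}\gamma(x)^2,\]
and $\gamma(x)^2\le H_\phi(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
We write $H$ and $V$ for $H_\phi$ and $V_\phi$. By Markov's inequality,
\[\P(D\notin A)\le\frac1{ns^2}+O(n^{-3}),\qquad\Pi:=\P(Y\notin A)\le\frac{\rho_*}{ns^2}+O(n^{-3}),\]
and both tend to $0$. Put
\[c=\E[f(D)\mid D\in A],\quad u(x)=\E[k^\circ(x,Y)\mid Y\in A],\quad\bar u=\E[u(Y)\mid Y\in A].\]
Let $f_s=(f-c)\1_A$. Let $k_s(x,y)=k^\circ(x,y)-u(x)-u(y)+\bar u$ for $x,y\in A\setminus\{0\}$, and $k_s=0$ elsewhere. These are the Hoeffding projections for the laws conditioned on $A$. Hence $\phi_s$ is canonical and $\|\phi_s\|\le\|\phi^\circ\|\le1$.

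(a) Clearly $|k_s|\le4s^2$. The bound on $V_{\phi_s}$ follows from $c^2\le2/n$, $u(x)^2\le2H(x)$, $\bar u^2\le4\E k^2$, and $x\E k^2\le\rho_*/n$ on $T$.

(b) Since $\phi$ is canonical, the corrections can be computed from the discarded part:
\[c=-\frac{\E[f-f^\circ]}{\P(D\in A)},\qquad u(x)=-\frac{\E[(k-k^\circ)(x,Y)]}{1-\Pi}.\]
Thus $\|\phi^\circ-\phi_s\|\le C\|\phi-\phi^\circ\|$. It remains to note that
\[\|\phi-\phi^\circ\|^2\le2n\E[V\1_{\{V>s^2\}}]+2ns^2\P(D\notin T)+n\lambda\E[k^2\1_{\{|k|>s^2\}}].\]

(c) The formulas in (b) give $n|c|\le C/s+o(1)$ and, for $x\in A$,
\[|u(x)|\le2(H(x)\Pi)^{1/2}+2H(x)/s^2 .\]
Outside $A$ we have $u=0$. Since $xH(x)\le s^2$ on $A$ and $n\E[DH(D)]\le1$, it follows from \eqref{rho} that
\[n\E[D^2u(D)^2]\le C\lambda\rho_*\Pi+C/s^2\le C/s^2+o(1).\]
As $\phi$ is canonical, $\E[k\1_{\{Y,Y'\in A\}}]=\E[k\1_{\{Y,Y'\notin A\}}]$. Therefore
\[n\lambda|\bar u|\le C\sqrt{n\lambda}\,\Pi+Cn\lambda\E[|k|\1_{\{|k|>s^2\}}]\le C/s^2+o(1).\]
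So the function $v(x)=x(u(x)-\bar u/2)\1_A(x)$ satisfies $n|\E v(D)|+n\E v(D)^2\le C/s^2+o(1)$. The first assertion follows from $\|\phi^\circ-\phi_s\|^2\le nc^2+4n\E v(D)^2$.

With probability at least $1-2/s^2-o(1)$, all degrees lie in $A$ and no edge has $|k(d_i,d_j)|>s^2$. On this event $W_\phi-W_{\phi_s}=nc+\sum_iv(d_i)$. By Lemma \ref{lem:var}, the right side has second moment at most $C/s^2+o(1)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:int}]
If every variable occurs exactly twice, apply Cauchy--Schwarz in one variable after another. Otherwise remove functions one at a time, bounding each by $\beta$, for as long as every variable still occurs at least twice. Each remaining function then contains a variable that occurs exactly twice. Integrate all such variables by Cauchy--Schwarz. A variable $x_u$ that is left occurs in $j\ge3$ functions, each of two variables, whose other variable has been integrated. It contributes
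\[\int\prod_i\|\psi_i(x_u,\cdot)\|_2\,\omega(dx_u)\le M^2\beta^{j-2},\]
where the product runs over these $j$ functions. Either a function was removed or a variable was left, so we gain at least one factor $\beta$.
\end{proof}

\end{document}
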